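# AN EXACT CONDITION FOR CONVERGENCE IN MEAN OF THE ROBBINS–MONRO METHOD FOR MONOTONE REGRESSION FUNCTIONS WITH BOUNDED INCREMENTS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** The Robbins–Monro method approaches the root $\theta$ of $M(x)=\alpha$ by steps $x_{n+1}-x_n=a_n(\alpha-y_n)$, where $y_n$ is an unbiased observation on $M(x_n)$. Let $M$ be nondecreasing, with a positive derivative at $\theta$ and with $M(x+1)-M(x)$ bounded. For some $r>1$, let the conditional $r$th absolute moments of the errors be bounded away from zero and infinity. We prove, for arbitrary positive gains $a_n$, that $E|x_n-\theta|^r\to0$ if and only if $a_n\to0$, $\sum a_n=\infty$, and a certain sum $J_n$ tends to zero. Each term of $J_n$ measures the effect of one error on an otherwise errorless run. A version of the result holds for a class of monotone functions in Hilbert space. For independent, identically distributed errors and bounded $M$, it follows that quadratic mean convergence holds for all gains with $a_n\to0$ and $\sum a_n=\infty$ exactly when the errors have a finite third absolute moment.

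**2. Introduction.** By a change of origin we take $\theta=0$ and $\alpha=0$ throughout. Starting from a constant $x_1$, the process is

$$x_{n+1}=x_n-a_ny_n,\qquad y_n=M(x_n)+\xi_n, \tag{1}$$

where the gains $a_n$ are positive constants and $\xi_n$ is the error of observation. For a fixed $r>1$ we ask when

$$b_n=E|x_n|^r \tag{2}$$

tends to zero. Robbins and Monro (*Ann. Math. Stat.* 22 (1951), Theorem 2) proved that it does for $r=2$ if the responses are bounded, $M$ is nondecreasing, $M(0)=0$, $M'(0)>0$, and the gains are "of type $1/n$." Wolfowitz (ibid. 23 (1952)) and Blum (ibid. 25 (1954)) admitted unbounded responses. Dvoretzky (*Third Berkeley Symposium*, 1956) obtained $b_n\to0$ for $r=2$ with errors of bounded variance, $\sum a_n=\infty$ and $\sum a_n^2<\infty$, for a class of functions of at most linear growth which need not be monotone.

If $M$ lies between two lines of positive slope through the origin, $b_n$ obeys a closed recursive inequality and square summability of the gains is unnecessary. For this case and its analogues see Chung (*Ann. Math. Stat.* 25 (1954)), who also treats bounded responses, Dereich and Müller-Gronbach (arXiv:1506.05482), and Wang, Gürbüzbalaban, Zhu, Şimşekli and Erdogdu (arXiv:2102.10346). For unbounded errors and functions of slower growth, the closest results known to us are those of Gadat and Panloup (arXiv:1709.03342) and Godichon-Baggioni (arXiv:1609.05479, 2107.12058). They are upper bounds, for gains proportional to $n^{-\gamma}$ and errors with at least four moments.

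Necessary and sufficient conditions on the errors are known for convergence *with probability one*; see G. Li (*Statistica Sinica* 4 (1994)). A recent sharp result on the gains for that mode of convergence is due to Nguyen, Nguyen, Nguyen and Maguluri (arXiv:2602.10580). Such results do not control $b_n$. The abstract of a report by Wolff (ETS Research Bulletin RB-70-55, 1970) announces a necessary and sufficient condition on the gains, covering also the quadratic mean. Theorem 3 below shows, however, that no condition on the gains alone decides the question for each error distribution of finite variance.

Our condition involves the gains, the errors and $M$ together. Let

$$F_k(x)=x-a_kM(x),\qquad \Phi_{k,n}=F_{n-1}\circ\cdots\circ F_k,\qquad \eta_k=-a_k\xi_k, \tag{3}$$

with $\Phi_{n,n}$ the identity, so that $x_{k+1}=F_k(x_k)+\eta_k$. A run which began at the root and suffered only the $k$th error would be at $\Phi_{k+1,n}(\eta_k)$ at step $n$. Writing $u_+=\max(u,0)$, put

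$$J_n=\sum_{k=1}^{n-1}E\big(|\Phi_{k+1,n}(\eta_k)|-1\big)_+^r. \tag{4}$$

Under the hypotheses (5)–(8) below we shall prove that $\limsup b_n=\limsup J_n$. The gains need not be monotone, and the tails of the errors need not be regular in any way. If the errors are identically distributed, each term of (4) is the integral of a known function against their common distribution. If their distribution depends on the level, the condition remains exact but is less explicit, since the distribution of $\xi_k$ then involves that of $x_k$.

Two of the ideas used are borrowed. The first is the principle of a single big jump for random walks (see Foss, Korshunov and Zachary, *An Introduction to Heavy-Tailed and Subexponential Distributions*). The second is the comparison of the process with an errorless run restarted from a past level. This is familiar from the differential equation method of Ljung and of Kushner and Clark, and is used in discrete form by Tamizholi, Chandak and Singh (arXiv:2611.13846). Lemma 1 is a routine estimate of that kind. The new step is Lemma 2, in which the error of the single-jump approximation is bounded in terms of the moments $b_m$ themselves.

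**3. Convergence theorems.** Levels and responses may lie in any real separable Hilbert space, and $M$ is Borel measurable. Let $E_n$ and $Pr_n$ denote expectation and probability given $y_1,\dots,y_{n-1}$. We assume that there are constants $\sigma$ and $K$ such that, for all $n$, $x$ and $y$,

$$E_n\xi_n=0,\qquad E_n|\xi_n|^r\le\sigma^r, \tag{5}$$

$$\langle M(x)-M(y),x-y\rangle\ge0,\qquad |M(x)-M(y)|^2\le K\big[1+\langle M(x)-M(y),x-y\rangle\big]. \tag{6}$$

We assume further that

$$M(0)=0,\qquad \mu(\rho)=\inf_{|x|\ge\rho}\frac{\langle M(x),x\rangle}{|x|}>0\quad\text{for every }\rho>0, \tag{7}$$

$$a_n\to0,\qquad \sum_1^\infty a_n=\infty. \tag{8}$$

Condition (6) holds for bounded monotone functions, for Lipschitz gradients of convex functions (by the Baillon–Haddad inequality), and for sums of these. On the line it holds whenever $M$ is nondecreasing and $M(x+1)-M(x)\le L$. Indeed, $\Delta=M(x)-M(y)$ then satisfies $|\Delta|\le L+L|x-y|$, whence $\Delta^2\le L^2+2L\Delta(x-y)$.

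From (6) and (7) we have $|M(x)|\le\sqrt K+K|x|$, so that $b_n$ and $J_n$ are finite. The letter $C$ will denote various constants independent of the indices.

Put $t_n=a_1+\cdots+a_{n-1}$ and $\bar a=\sup a_n$. If $h\ge0$ is bounded, nonincreasing and integrable on $[0,\infty)$, then

$$\sum_{k<n}a_kh(t_n-t_{k+1})\le \bar a\,h(0)+\int_0^\infty h(s)\,ds,\qquad \sum_{k<n}a_k^rh(t_n-t_{k+1})\to0. \tag{9}$$

The first relation comes from comparison with the integral of $h((s-\bar a)_+)$. The second follows from the first, since $a_k^{r-1}\to0$ and each fixed term tends to zero.

We begin with the errorless process. When $Ka_k\le1$, (6) gives

$$|F_k(x)-F_k(y)|^2\le|x-y|^2-a_k\langle M(x)-M(y),x-y\rangle+Ka_k^2. \tag{10}$$

Fix $0<\rho\le1$, let $c=\mu(\rho/2)/8$, and take $y=0$ in (10). For large $k$ we obtain $|F_k(x)|^2\le|x|^2-4ca_k|x|$ whenever $|x|\ge\rho/2$, and $|F_k(x)|\le\rho$ otherwise. Hence there is an $N$ such that, for $k\ge N$, (10) holds and

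$$|F_k(x)|\le\max(\rho,\ |x|-2ca_k). \tag{11}$$

Now fix a large $n$. Suppressing $n$ in the notation, set

$$D_k=\rho+c(t_n-t_k),\qquad q_k(x)=(|\Phi_{k,n}(x)|-\rho)_+. \tag{12}$$

For $N\le k\le j\le n$ we have

$$|F_k(x)-F_k(y)|^2\le|x-y|^2+Ka_k^2, \tag{13}$$

$$q_k(x)>0\quad\text{implies}\quad|\Phi_{k,j}(x)|\ge D_j+q_k(x). \tag{14}$$

Here (14) results from applying (11) backwards from step $n$. In particular $q_k(x)\le(|x|-D_k)_+$.

The two lemmas below use $N$ only through (13) and (14). *If $M$ is bounded we may take $N=1$ in them, for all large $n$.* In fact (13) then holds for every $k$ once $K\ge4\sup|M|^2$. Moreover, if $q_k(x)>0$ and $k\le j<N$, then (11) gives

$$|\Phi_{k,j}(x)|\ge\rho+q_k(x)+2c(t_n-t_N)-t_N\sup|M|,$$

which is at least $D_j+q_k(x)$ for large $n$.

Next we estimate how closely the process follows an errorless run. Let $p=\min(r,2)$. The gradient of $|x|^r$ is Hölder continuous of order $r-1$ if $r\le2$, and has a derivative bounded by $C|x|^{r-2}$ if $r\ge2$. Therefore

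$$|d+\eta|^r\le|d|^r+r|d|^{r-2}\langle d,\eta\rangle+C\big(|d|^{r-p}|\eta|^p+|\eta|^r\big), \tag{15}$$

the linear term being zero when $d=0$. For $i\ge k\ge N$ let $e_i=x_i-\Phi_{k,i}(x_k)$. Then $e_k=0$ and $e_{i+1}=d_i+\eta_i$, where $d_i$ is determined by $y_1,\dots,y_{i-1}$ and $|d_i|^2\le|e_i|^2+Ka_i^2$. By (5) and (15),

$$E_i|e_{i+1}|^r\le|e_i|^r+C\big(a_i^p|e_i|^{r-p}+a_i^r\big).$$

Put $v=\sum_{i=k}^{j-1}a_i^p$ and $Z=\max_{k\le i\le j}E_k|e_i|^r$, which is finite. Summation and Jensen's inequality give $Z\le C(vZ^{1-p/r}+v^{r/p})$, and hence $Z\le Cv^{r/p}$. We have obtained

LEMMA 1. *Under* (5)–(8), *for* $N\le k\le j$,

$$E_k|x_j-\Phi_{k,j}(x_k)|^r\le C\Big(\sum_{i=k}^{j-1}a_i^p\Big)^{r/p}. \tag{16}$$

Let

$$w_k=C_0\Big(\sum_{i=k}^{n-1}a_i^p\Big)^{1/p}. \tag{17}$$

By (13), (16) and (5), we can choose $C_0\ge c+\sqrt K$ so that, for $N\le k\le j\le n$,

$$\begin{gathered}|\Phi_{k,j}(x)-\Phi_{k,j}(y)|\le|x-y|+w_k,\\ E_k|x_j-\Phi_{k,j}(x_k)|^r\le w_k^r,\qquad \sum_{i=k}^{n-1}E_k|\eta_i|^r\le w_k^r.\end{gathered} \tag{18}$$

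For any fixed $l\le n$,

$$\frac1{D_k}\sum_{i=k}^{n-1}a_i^p\le\frac1c\sup_{i\ge l}a_i^{p-1}+\frac1{D_l}\sum_{i<l}a_i^p,$$

and $D_l\to\infty$ with $n$. Consequently

$$\delta_n=\max_{N\le k\le n}w_kD_k^{-1/p}\to0. \tag{19}$$

Since $D_k\ge\rho$ and $p>1$, we may suppose $n$ so large that $w_k\le D_k/8$ for $N\le k\le n$.

Let $\Gamma_k$ be the set of $x$ such that

$$|\Phi_{k,j}(x)|>D_j-\tfrac14D_k\qquad\text{for all }k\le j\le n.$$

By (14), $\Gamma_k$ contains every $x$ with $q_k(x)>0$. Thus it contains, with a margin, the levels from which an errorless run fails to come within $\rho$ of the root by step $n$. Let $\tau$ be the first $k$ in $[N,n]$ with $x_k\in\Gamma_k$, and let $\tau=\infty$ if there is none. We shall need a bound for

$$W=\sum_{k=N}^nw_k^r\,Pr[\tau=k].$$

Divide the indices $N,\dots,n$ into groups according to the interval $(2^{-i-1}D_N,\,2^{-i}D_N]$ in which $D_k$ lies. Let $I$ be a nonempty group and $m$ its last index, so that $D_k/2<D_m\le D_k$ for $k\in I$. If $\tau=k\in I$, then $|\Phi_{k,m}(x_k)|>D_k/4$. By (18) and Minkowski's inequality, it follows that $E_k|x_m|^r\ge(D_k/8)^r$ on this event. Hence

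$$\sum_{k\in I}D_k^r\,Pr[\tau=k]\le8^rb_m. \tag{20}$$

The contribution of $I$ to $W$ is therefore at most $(8\delta_n)^rD_m^{r/p-r}b_m$. The numbers $D_m$ are at least $\rho$ and lie in distinct dyadic intervals, so the sum of $D_m^{r/p-r}$ over the groups is bounded independently of $n$. Also, either $m=n$ or $D_{m+1}\le D_N/2$, and in the latter case $t_{m+1}\ge t_n/2$. Thus for large $n$

$$W\le C\delta_n^r\hat b_n,\qquad\text{where}\quad \hat b_n=\max\{b_m:\ t_n/3\le t_m\le t_n\}. \tag{21}$$

Write $b_n(\rho)=E(|x_n|-\rho)_+^r=Eq_n(x_n)^r$. Let $X=q_\tau(x_\tau)$ if $\tau\le n$, and $X=0$ otherwise. The variable $q_n(x_n)$ vanishes when $\tau=\infty$, and when $\tau=k$ it differs from $X$ by at most $|x_n-\Phi_{k,n}(x_k)|$. For $N\le k<n$ define

$$U_k=q_{k+1}(x_{k+1})\,1[\tau>k],\qquad V_k=q_{k+1}(\eta_k),$$

where $1[\cdot]$ is an indicator. Note that $U_k>0$ implies $\tau=k+1$. From these remarks and (18),

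$$E|q_n(x_n)-X|^r\le W,\qquad EX^r=Eq_N(x_N)^r+\sum_{k=N}^{n-1}EU_k^r. \tag{22}$$

It remains to compare $U_k$ with $V_k$. If $\tau\le k$, then $|U_k-V_k|=V_k\le|\eta_k|$. Suppose, then, that $\tau>k$ and that $U_k$ and $V_k$ are not both zero.

We assert that $|\eta_k|>D_{k+1}/8$. This is clear from (14) if $V_k>0$. If $U_k>0$ and the assertion were false, (14) and (18) would give, for $k<j\le n$,

$$|\Phi_{k,j}(x_k)|=|\Phi_{k+1,j}(x_{k+1}-\eta_k)|>D_j-|\eta_k|-w_{k+1}\ge D_j-\tfrac14D_k.$$

By (13) with $y=0$ we should also have

$$|x_k|\ge|x_{k+1}|-|\eta_k|-\sqrt K\,a_k>\tfrac78D_k-(c+\sqrt K)a_k\ge\tfrac78D_k-w_k\ge\tfrac34D_k.$$

Then $x_k\in\Gamma_k$, contrary to $\tau>k$. The assertion follows.

By (18), $|U_k-V_k|\le|F_k(x_k)|+w_{k+1}$. If $|F_k(x_k)|>w_{k+1}$, this is at most $2|F_k(x_k)|$. Otherwise it is at most $2w_{k+1}$, and in that case $\tau=k+1$. We know this already when $U_k>0$, while if $V_k>0$ we have, for $k<j\le n$,

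$$|\Phi_{k+1,j}(x_{k+1})|\ge|\Phi_{k+1,j}(\eta_k)|-2w_{k+1}>D_j-\tfrac14D_{k+1}.$$

In every case, therefore,

$$|U_k-V_k|^r\le|\eta_k|^r\,1[\tau\le k]+2^rw_{k+1}^r\,1[\tau=k+1]+2^r|F_k(x_k)|^r\,1\big[|\eta_k|>D_{k+1}/8\big].$$

Let $\pi_k$ be the essential supremum of $Pr_k[|\eta_k|>D_{k+1}/8]$. Since $F_k(x_k)=E_kx_{k+1}$, we have $E|F_k(x_k)|^r\le b_{k+1}$. Using the last part of (18) for the first term on the right, we find

$$\sum_{k=N}^{n-1}E|U_k-V_k|^r\le(1+2^r)W+2^r\sum_{k=N}^{n-1}b_{k+1}\pi_k. \tag{23}$$

Finally, $V_k$ differs from $(|\Phi_{k+1,n}(\eta_k)|-1)_+$ by at most $1$, and only on the event $V_k>0$, whose probability is at most $\pi_k$. The terms of (4) with $k<N$, together with the term $Eq_N(x_N)^r$ of (22), have a sum not exceeding

$$S_n=Eq_N(x_N)^r+\sum_{k<N}Eq_N(\Phi_{k+1,N}(\eta_k))^r.$$

Since $q_N(x)\le(|x|-D_N)_+$, dominated convergence shows that $S_n\to0$. Combining (21), (22) and (23) by Minkowski's inequality, we arrive at

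LEMMA 2. *Under* (5)–(8), *for each* $0<\rho\le1$ *and all large* $n$,

$$\big|b_n(\rho)^{1/r}-J_n^{1/r}\big|^r\le C\Big[\delta_n^r\hat b_n+\sum_{k=N}^{n-1}(1+b_{k+1})\pi_k+S_n\Big], \tag{24}$$

*where $\delta_n\to0$ and $S_n\to0$. If $M$ is bounded, this holds with $N=1$ and $S_n=0$.*

By (5), $\pi_k\le(8\sigma a_k/D_{k+1})^r$, so that $\sum_k\pi_k\to0$ by (9). The right side of (24) is thus $o(1+B_n)$, where $B_n=\max_{m\le n}b_m$. Since $|b_n^{1/r}-b_n(\rho)^{1/r}|\le\rho$ and $\rho$ is arbitrarily small,

$$b_n^{1/r}-J_n^{1/r}=o\big(1+B_n^{1/r}\big). \tag{25}$$

If $\{b_n\}$ is bounded, (25) gives $b_n-J_n\to0$. If it is unbounded, there is a subsequence along which $b_n=B_n\to\infty$, and along it $J_n/b_n\to1$. This establishes our main result.

THEOREM 1. *If $r>1$ and* (5)–(8) *hold, then*

$$\limsup_{n\to\infty}b_n=\limsup_{n\to\infty}J_n,$$

*and $b_n-J_n\to0$ when this value is finite. In particular, $b_n\to0$ if and only if $J_n\to0$.*

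If the errors are bounded, then $|\eta_k|\le\rho$ for large $k$. By (14), only finitely many terms of (4) can then be positive, and each tends to zero. Theorem 2 of Robbins and Monro is thus a special case.

We now return to the line and show that (8) is itself necessary. Let $M$ be nondecreasing, with $M(x+1)-M(x)$ bounded, $M(0)=0$ and $0<M'(0)<\infty$. Then (6) and (7) hold, and $|M(x)|\le\Lambda|x|$ for some $\Lambda$. Suppose that (5) holds and that $\inf_nE|\xi_n|^r>0$. From $E|F_n(x_n)|^r\le b_{n+1}$ we get

$$a_n^rE|\xi_n|^r\le2^rb_{n+1},\qquad b_{n+1}\ge(1-\Lambda a_n)_+^r\,b_n.$$

If $b_n\to0$, the first inequality shows that $a_n\to0$ and that $b_n>0$ for $n\ge2$. The second then forces $\sum a_n=\infty$. Together with Theorem 1 this yields

THEOREM 2. *On the line, let $M$ be nondecreasing, with $M(0)=0$, $0<M'(0)<\infty$ and $M(x+1)-M(x)$ bounded. Let* (5) *hold for some $r>1$, and let $\inf_nE|\xi_n|^r>0$. Then, for any sequence of positive gains, $b_n\to0$ if and only if*

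$$a_n\to0,\qquad\sum a_n=\infty,\qquad J_n\to0.$$

For independent, identically distributed errors with mean zero, not identically zero, the equivalence needs no moment hypothesis. If their $r$th absolute moment is infinite, so are $b_n$ and $J_n$ for all $n\ge2$.

**4. Explicit conditions for identically distributed errors.** Let the $\xi_n$ be independent copies of a variable $\xi$ with $E\xi=0$ and $E|\xi|^r<\infty$, and put $G(u)=E[\,|\xi|^r;\ |\xi|>u\,]$. In addition to (6) and (7), suppose that for some $0\le\beta<1$ and positive $c_1,c_2$,

$$\langle M(x),x\rangle\ge c_1|x|^{1+\beta},\qquad|M(x)|\le c_2|x|^\beta\qquad\text{for }|x|\ge1. \tag{26}$$

Every bounded $M$ satisfying (7) has this property with $\beta=0$. Let $\lambda=1/(1-\beta)$ and

$$L_n(u)=\sum_{k<n}a_k^r\,G\Big(\frac{u(1+t_n-t_{k+1})^\lambda}{a_k}\Big). \tag{27}$$

For positive $z$ and $z'$ we have $|z'^{\,1-\beta}-z^{1-\beta}|\le|z'-z|/z^\beta$. Hence an application of $F_k$ changes $(1+|x|)^{1-\beta}$ by at most $Ca_k$, with $C$ depending only on $M$. There is accordingly a $u_1$, depending only on $M$, such that $|x|>u_1(1+t_n-t_k)^\lambda$ implies $|\Phi_{k,n}(x)|-1\ge2^{-\lambda-1}|x|$. Thus

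$$J_n\ge2^{-r(\lambda+1)}L_n(u_1). \tag{28}$$

In the other direction, assume (8). For $|x|\ge1$ and large $k$, (10) and (26) give $|F_k(x)|^2\le|x|^2(1-\tfrac12c_1a_k|x|^{\beta-1})$. With $c_3=(1-\beta)c_1/4$, it follows that

$$|F_k(x)|^{1-\beta}\le|x|^{1-\beta}-c_3a_k.$$

Combine this with (11) for $\rho=1$. For large $k$, the inequality $|\Phi_{k,n}(x)|>1$ then implies both $|\Phi_{k,n}(x)|\le|x|$ and $|x|^{1-\beta}>1+c_3(t_n-t_k)$. Each of the finitely many earlier terms of (4) tends to zero. Hence for some $u_2>0$

$$J_n\le L_n(u_2)+o(1). \tag{29}$$

We apply these bounds in three ways.

First, fix the distribution of $\xi$. If $E|\xi|^{r+1-\beta}<\infty$, the function $h(s)=G(u_2(1+s)^\lambda/\bar a)$ is integrable, and $L_n(u_2)\to0$ by (9). If this moment is infinite, then

$$\sum_{m=0}^\infty G\big(u_1(1+ma)^\lambda/a\big)=\infty\qquad\text{for every }a>0.$$

Let the gains equal $1/j$ throughout a $j$th block of at least $j$ steps. By making the block long enough, we can arrange that $L_n(u_1)\ge j$ at its end.

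Second, fix gains satisfying (8). If $\sum a_n^r<\infty$, then $L_n(u_2)\to0$ by dominated convergence. Otherwise choose $n_j$ with $\sum_{k<n_j}a_k^r\ge4^j$, and strictly increasing numbers $z_j\ge1$ exceeding all the arguments of $G$ in $L_{n_j}(u_1)$. Let $\xi$ be symmetric, with $Pr[|\xi|=z_j]=2^{-j}z_j^{-r}$ for $j\ge1$ and the remaining mass at zero. Then $E|\xi|^r=1$ and $L_{n_j}(u_1)\ge2^j$.

Third, let $a_n$ lie between two positive multiples of $n^{-\gamma}$, where $0<\gamma\le1/r$. Put

$$d=\gamma+\lambda(1-\gamma),\qquad\kappa=\frac{1-r\gamma}{d}=\frac{(1-r\gamma)(1-\beta)}{1-\beta\gamma}.$$

By separating $k<n/2$ from $k\ge n/2$, we see that the arguments of $G$ in (27) lie between $n^\epsilon/C$ and $Cn^d$, where $\epsilon=\min(\gamma,\lambda(1-\gamma))>0$. If $J_n\to0$, then (28) gives $G(Cn^d)\sum_{k<n}a_k^r\to0$. Since $G$ is monotone, this means that as $u\to\infty$

$$G(u)=o(u^{-\kappa})\quad\text{if }\gamma<1/r,\qquad G(u)=o(1/\log u)\quad\text{if }\gamma=1/r. \tag{30}$$

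Conversely, assume (30). For $\gamma=1/r$ we have $L_n(u_2)\le C\,G(n^\epsilon/C)\log n\to0$. For $\gamma<1/r$ we use $1+t_n-t_{k+1}\ge(n-k)n^{-\gamma}/C$ to obtain

$$L_n(u_2)\le o(1)\,n^{\gamma\lambda\kappa}\sum_{k<n}k^{-\gamma(r+\kappa)}(n-k)^{-\lambda\kappa}.$$

Both $\gamma(r+\kappa)$ and $\lambda\kappa$ are less than $1$. The right side is therefore $o(n^{1-r\gamma-\kappa d})=o(1)$.

By Theorem 1 these three calculations prove

THEOREM 3. *Let* (6), (7) *and* (26) *hold, and let the errors be independent and identically distributed, with mean zero and a finite absolute moment of order $r>1$.*

(i) *For a given error distribution, $b_n\to0$ for all gains satisfying* (8) *if and only if $E|\xi|^{r+1-\beta}<\infty$.*

(ii) *For given gains satisfying* (8), *$b_n\to0$ for all such error distributions if and only if $\sum a_n^r<\infty$.*

(iii) *For a given error distribution and gains of exact order $n^{-\gamma}$, $0<\gamma\le1/r$, $b_n\to0$ if and only if* (30) *holds.*

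Consider $r=2$ and bounded $M$ on the line. This is the setting which Robbins and Monro proposed in their condition (4′), and the sufficiency in (ii) is here Dvoretzky's. Part (ii) shows that square summability cannot be weakened for the class as a whole, while (i) shows that it can be dropped exactly when $E|\xi|^3<\infty$. For the common choice $a_n=n^{-1/2}$, the exact requirement is

$$E[\,\xi^2;\ |\xi|>u\,]\,\log u\to0.$$

The loss of one moment in (i) has a classical counterpart in the theorem of Kiefer and Wolfowitz on the moments of the waiting time in a queue (*Ann. Math. Stat.* 27 (1956)).

**5. The size of the mean square error.** For gains proportional to $n^{-\gamma}$, $\gamma<1$, linearization at the root leads to the approximation $\sigma^2a_n/(2M'(0))$ for the mean square error, which goes back to Chung. We shall show that for bounded $M$ the term to be added to it is $J_n$.

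We work on the line with $r=2$. Let $M$ be bounded and nondecreasing, with $M(0)=0$ and $0<\nu=M'(0)<\infty$. Let the errors be independent and identically distributed with mean zero and variance $\sigma^2<\infty$, and let (8) hold. As a scale of comparison, take any bounded positive sequence $\{\omega_n\}$ such that

$$a_n=O(\omega_n),\qquad a_{n+1}-a_n=o(a_n\omega_n),\qquad\omega_{n+1}/\omega_n=1+O(a_n/t_n). \tag{31}$$

The last condition implies that $\omega_{n+1}/\omega_n=1+o(a_n)$. It also implies, for each fixed $\epsilon>0$, that $\omega_m\le C\omega_n$ when $\epsilon t_n\le t_m\le t_n$.

Suppose that at least one of the sequences

$$b_n^*=\max_{m\le n}b_m/\omega_m,\qquad J_n^*=\max_{m\le n}J_m/\omega_m$$

is bounded. By Theorem 1, $\{b_n\}$ is then bounded. We use Lemma 2 with $N=1$, and estimate $\sum\pi_k$ more closely.

Let $\epsilon=\min(1/4,\ c/(64\sup|M|))$, and let $l$ be the first index with $t_l\ge\epsilon t_n$. For large $n$ we have $t_l\le2\epsilon t_n$. For $l\le k<n$ we have $a_k\le C\omega_n$ and

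$$\pi_k\le64\,a_k^2D_{k+1}^{-2}\,G\big(\rho/(8a_k)\big).$$

The last factor tends to zero uniformly in this range, so by (9) these terms have sum $o(\omega_n)$. For $k<l$, the event $|\eta_k|>D_{k+1}/8$ implies $|\eta_k|>ct_n/16$, and hence $|\Phi_{k+1,l}(\eta_k)|>ct_n/32$. These terms therefore have sum at most $J_l/(ct_n/32-1)^2=o(\omega_n)J_n^*$. It now follows from (24) that, for each $0<\rho\le1$,

$$\big|b_n(\rho)^{1/2}-J_n^{1/2}\big|^2=o(\omega_n)\,(1+b_n^*+J_n^*). \tag{32}$$

If $b_n^*$ is bounded, (32) gives $J_n/\omega_n\le C+\frac12J_n^*$ for large $n$, so that $J_n^*$ is bounded.

If instead $J_n^*$ is bounded, (32) gives $b_n(1)\le(C+o(1)b_n^*)\omega_n$. For some $c_4>0$ and all $x$,

$$2xM(x)\ge c_4\min(x^2,4)\ge c_4\big[x^2-4(|x|-1)_+^2\big].$$

Squaring (1), we obtain $b_{n+1}\le(1-c_4a_n)b_n+4c_4a_nb_n(1)+Ca_n^2$. Hence for large $n$

$$b_{n+1}/\omega_{n+1}\le(1-\tfrac12c_4a_n)b_n^*+Ca_n\le\max(b_n^*,\ 2C/c_4),$$

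and $b_n^*$ is bounded.

Both sequences are thus bounded, and (32) yields $b_n(\rho)=J_n+o(\omega_n)$ for every $0<\rho\le1$. Since $b_n(\rho/2)-b_n(\rho)\ge\frac14\rho\,E[\,|x_n|;\ |x_n|>\rho\,]$, it follows that

$$E[\,|x_n|;\ |x_n|>\rho\,]=o(\omega_n). \tag{33}$$

In particular $x_n\to0$ in probability.

It remains to evaluate $g_n=b_n-b_n(1)=E\psi(x_n)$, where $\psi(x)=x^2-(|x|-1)_+^2$. The remainder

$$\psi(x_{n+1})-\psi(x_n)+a_n\psi'(x_n)y_n$$

lies between $0$ and $a_n^2y_n^2$, and equals the latter when $|x_n|\le1$ and $|x_{n+1}|\le1$. The $y_n^2$ are uniformly integrable and $Ey_n^2\to\sigma^2$. The remainder therefore has expectation $a_n^2(\sigma^2+o(1))$.

The function $\psi'(x)M(x)-2\nu\psi(x)$ is $o(x^2)$ as $x\to0$, and is bounded by a multiple of $|x|$ on $|x|>\rho$. By (33) and $b_n=O(\omega_n)$, its expectation at $x_n$ is $o(\omega_n)$. Consequently

$$g_{n+1}=(1-2\nu a_n)g_n+\sigma^2a_n^2+o(a_n\omega_n).$$

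By (31), the numbers $f_n=|g_n-\sigma^2a_n/(2\nu)|/\omega_n$ satisfy $f_{n+1}\le(1-\nu a_n)f_n+o(a_n)$ for large $n$. Since $\sum a_n=\infty$, they tend to zero. We conclude with

THEOREM 4. *On the line, let $r=2$, and let $M$ be bounded and nondecreasing, with $M(0)=0$ and $0<M'(0)<\infty$. Let the errors be independent and identically distributed with mean zero and finite variance $\sigma^2$. Let* (8) *hold, and let $\{\omega_n\}$ be a bounded positive sequence satisfying* (31). *Then $b_n=O(\omega_n)$ if and only if $J_n=O(\omega_n)$, and in that case*

$$b_n=\frac{\sigma^2a_n}{2M'(0)}+J_n+o(\omega_n). \tag{34}$$

For $a_n=an^{-\gamma}$ with $0<\gamma<1$ we may take $\omega_n=a_n$. In this setting, with $\sigma>0$, the classical approximation to the mean square error is therefore asymptotically correct if and only if $J_n=o(a_n)$.
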